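# Bilevel Fine-Tuning on a Random Half Split: The Accuracy Threshold for the ε⁻⁴ Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel-ZOFO trains an adapter with gradients on one part of a dataset and a backbone with function values on the other. We study its bilevel problem when $n$ examples are split into halves at random. We assume smooth losses that are strongly convex in the adapter, with condition number $\kappa$, gradient variance $\sigma^2$ and effective rank $r$. The difficulty changes at the hypergradient norm

$$\epsilon_*=\sigma\sqrt{\kappa\min\{r,\kappa\}}\;\min\{1,\;n^{-1/2}+\kappa/n\}.$$

Above a constant multiple of $\epsilon_*$, a method that ignores the split attains a dimension-free $\tilde O(\epsilon^{-4})$ rate, with no bound on third derivatives. When $n\le c\epsilon^{-2}$, every randomized first-order algorithm needs $\Omega(\epsilon^{-6})$ queries to a bounded-variance stochastic oracle. This holds with bounded smoothness constants, one adapter parameter, and effective rank $\epsilon^{-\gamma}$ for any fixed $\gamma>0$. Finally, for $\kappa\ge20$, the threshold is sharp in all four parameters in the following sense: below a constant fraction of $\epsilon_*$, no query bound independent of the Hessian Lipschitz constant exists, even for exact oracles.

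## 1 Introduction

Backpropagation through a large language model is expensive. Two common remedies are to train a small adapter with first-order (FO) steps, or to train the whole backbone with zeroth-order (ZO) steps. Shirkavand, Yu, He and Huang [1] combine them in Bilevel-ZOFO. They split the data, fit the adapter to one part, and optimize the backbone on the other.

Their analysis gives $O(\sigma^2\kappa^2r\epsilon^{-4}\log(\kappa/\epsilon))$ queries for an $\epsilon$-stationary point. The constants in that bound belong to a penalized objective with penalty $1/\epsilon$, so they can grow as $\epsilon$ decreases. For general bilevel problems this loss is unavoidable, since stochastic first-order methods need $\Omega(\epsilon^{-6})$ queries [9–11].

Those lower bounds choose the two objectives separately. In fine-tuning, both levels use the same loss, and only a random split distinguishes them. We therefore ask: down to what accuracy does the $\epsilon^{-4}$ rate hold with the constants of the loss itself?

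### 1.1 Contributions

All results concern equal random halves and losses satisfying Assumption 4.1.

1. **Above the threshold.** Perturbed joint training reaches accuracy $O(\epsilon)$ for every $\epsilon\ge\epsilon_*$. It uses no penalty, and the factor $r\kappa^2$ of [1] becomes $r+\kappa^2$, up to a logarithm (Theorem 4.2).
2. **A jump in complexity.** With a noisy oracle and $n\le c\epsilon^{-2}$, a random split forces $\Omega(\epsilon^{-6})$ queries, even at effective rank $\epsilon^{-\gamma}$ (Theorem 4.3). Changing $n$ by a constant factor therefore changes the complexity by almost $\epsilon^{-2}$.
3. **Sharpness.** For $\kappa\ge20$, no algorithm whose query count is independent of third derivatives improves on $\epsilon_*$ by more than a constant factor (Theorem 4.4). The effective rank thus limits the accuracy of such algorithms even when they have full gradients.

## 2 Related work

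### 2.1 Zeroth-Order Methods in Fine-Tuning

MeZO [2] applies the Gaussian two-point estimator [3] to language models and analyzes it through the effective rank. Single-level rates under Hessian trace bounds appear in [4, 5], and our descent lemma is of this kind. We also use the trace bound to control the sensitivity of the adapter to the backbone.

### 2.2 First-Order Methods for Bilevel Optimization

Under the standard smoothness assumptions [6], penalty methods attain $\tilde O(\epsilon^{-6})$ [7]. Kwon, Kwon and Lyu [8] proved an $\epsilon^{-6}$ lower bound for an oracle that is reliable only near the lower-level solution. Gu, Wu and Yang [9], Pan and Yang [10], and Zhang et al. [11] proved it for the standard oracle. These are the closest results to ours. They use separately designed objectives in high dimension.

We borrow hidden chains and Bernoulli masking from [12, 13], and the placement of the next link in the lower level from [8, 9]. Sinusoidal coupling to a scalar appears in [10], and nested chains with disjoint selectors appear in [11].

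A random split requires two further ideas. First, the backbone must be forced to memorize the split, which turns a discrepancy of order $n^{-1/2}$ into a constant one. Second, an algorithm can memorize a small fraction incorrectly and so shift the phase of the coupling. Our chain stays hard at every phase.

### 2.3 Data Splitting

Bao et al. [14] study stability in bilevel learning, and Zhou et al. [15] study the variance of hypergradients across splits. Single-level training has been advocated as a replacement for bilevel training in architecture search [16]. Our Lemma B.1 is a vector-valued second-moment stability bound in the tradition of [17, 18].

## 3 Bilevel Model with a Random Split

### 3.1 Preliminaries and Notation

Let $\theta\in\mathbb R^d$ be the backbone and $p\in\mathbb R^{d'}$ the adapter. Example $i\in[n]$ has loss $F_i(\theta,p)$, where $n$ is even. Write $F_A$ for the average over $A\subseteq[n]$, and $\bar F=F_{[n]}$. For a uniformly random half $S$, the problem of [1] is to minimize

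$$\Phi_S(\theta)=F_{S^c}(\theta,p_S(\theta)),\qquad p_S(\theta)=\arg\min_pF_S(\theta,p).$$

Algorithms are told $S$. In each round, an algorithm chooses an index $i$ and finitely many points. A fresh sample $\xi$ is then drawn, and $F_i(\cdot;\xi)$ is evaluated at those points. Each point costs one query.

- A **ZOFO query** returns the value and the gradient in $p$.
- A **first-order query** returns the value and the whole gradient.

Values and gradients are unbiased, and $\mathbb E\|\nabla F_i(z;\xi)-\nabla F_i(z)\|^2\le\sigma^2$ at every point $z$. Sample gradients are Lipschitz with a known finite constant $\tilde\ell$, on which query bounds may not depend. The oracle is **exact** if $F_i(\cdot;\xi)=F_i$.

We write $\operatorname{tr}_+$ for the sum of the positive eigenvalues. It is convex and monotone on symmetric matrices.

### 3.2 A Method That Ignores the Split

All batches below use independent uniform indices from $[n]$. The problem constants are defined in Assumption 4.1.

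**Algorithm 1 (Perturbed joint ZOFO).** For $k=0,\dots,K-1$:

1. Set $y_k=\theta_k+\sqrt{s_k}Z_k$, where $Z_k\sim N(0,I)$ and $s_k$ is exponential with mean $t$.
2. Starting from $p_k$, take $T$ SGD steps on $\bar F(y_k,\cdot)$ with step $1/\ell$ and batch size $B_1$. Call the result $p_{k+1}$.
3. Draw a batch loss $\hat F$ of size $B_2$ and $b=\lceil r\rceil$ standard Gaussian vectors $z_j$. Set
$$\theta_{k+1}=y_k-\frac1{4\ell b}\sum_{j=1}^b\frac{\hat F(y_k+\alpha z_j,p_{k+1})-\hat F(y_k-\alpha z_j,p_{k+1})}{2\alpha}\,z_j.$$

Output $\hat\theta=y_k$ for a uniformly random $k$.

## 4 Theoretical Guarantees

**Assumption 4.1.** Each $F_i$ is $C^2$, and the following hold everywhere.

- $\|\nabla^2F_i\|\le\ell$ and $\nabla^2_{pp}F_i\succeq\mu I$. We put $\kappa=\ell/\mu$.
- $\operatorname{tr}_+\nabla^2_{\theta\theta}F_i\le r\ell$, where $r\ge1$.
- $\frac1n\sum_i\|\nabla F_i-\nabla\bar F\|^2\le\sigma^2$.
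- The given starting point satisfies $\bar F(\theta_0,p_0)-\inf\bar F\le\Delta$.

An instance is **$\rho$-regular** if every $\nabla(\nabla_pF_i)$ is $\rho$-Lipschitz. This is the usual condition on the Hessian blocks [6, 10, 11]. Define

$$\delta=\sigma\min\{1,n^{-1/2}+\kappa/n\},\qquad\epsilon_*=\delta\sqrt{\kappa\min\{r,\kappa\}}.$$

Expectations below include the split.

**Theorem 4.2.** Let Assumption 4.1 hold, let $\epsilon\ge\epsilon_*$, and put $K=\lceil\ell\Delta/\epsilon^2\rceil$. With the parameters in Appendix B, Algorithm 1 satisfies $\mathbb E\|\nabla\Phi_S(\hat\theta)\|\le36\epsilon$. Its number of ZOFO queries is

$$O\!\left(K\,(1+\sigma^2/\epsilon^2)\,\big(r+\kappa^2\log(2\kappa K)\big)\right).$$

**Theorem 4.3.** For each $\gamma>0$ there are $c,C>0$ with the following property. Let $0<\epsilon\le c$, and let $n\le c\epsilon^{-2}$ be even. There is a distribution over $C$-regular instances with stochastic oracles, satisfying Assumption 4.1 with

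$$\mu=\sigma=\Delta=1,\qquad\ell=C,\qquad r=\epsilon^{-\gamma},\qquad d'=1,$$

on which every randomized algorithm making at most $c\epsilon^{-6}$ first-order queries has $\mathbb E\|\nabla\Phi_S(\hat\theta)\|>\epsilon$.

On this class $\epsilon_*=\Theta(n^{-1/2})$. Hence $O(\epsilon^{-4-\gamma})$ ZOFO queries suffice when $n\ge C'\epsilon^{-2}$, while $\Omega(\epsilon^{-6})$ are necessary when $n\le c\epsilon^{-2}$.

The last theorem uses units in which $\mu=\sigma=1$. Rescaling the variables and the losses always achieves this.

**Theorem 4.4.** There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge20$, $r\ge1$, $\Delta>0$, let $n$ be even, and let $\rho\ge(n\kappa/\min\{1,\Delta\})^C$. In each of the following settings there is a distribution over $\rho$-regular instances satisfying Assumption 4.1 on which every randomized algorithm has $\mathbb E\|\nabla\Phi_S(\hat\theta)\|\ge c\epsilon_*$:

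(a) the oracle is stochastic, and at most $c\rho^2/\min\{r,\kappa\}^5$ first-order queries are made;

(b) the oracle is exact, and at most $c\log\rho$ first-order queries are made.

**Remark 4.5.** These results are consistent with a bound stated in the constants of the penalized objective, as in [1]. They determine how far such a bound can hold in the constants of the loss.

## 5 Conclusions

Under Assumption 4.1, the rate of Bilevel-ZOFO is attainable with the constants of the loss down to accuracy of order $\epsilon_*$, and no further. Throughout that range, a method that never sees the split attains it. Below that range, a random split can reproduce the $\epsilon^{-6}$ cost of general stochastic bilevel optimization.

## A Limitations

We treat equal halves and measure stationarity, so the results do not address test accuracy. Theorems 4.3 and 4.4(a) use oracle noise beyond the choice of example. As in [9, 10], their sample functions are not uniformly smooth. Theorem 4.4 requires polynomially large $\rho$. For bounded $\rho$, we locate the threshold only when $\kappa$ is a sufficiently large constant.

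Auxiliary notation is local to each of the following appendices.

## B Proof of Theorem 4.2

Put $D=F_S-\bar F$. For $\tau\in[0,1]$, the function $F^\tau=\bar F+\tau D$ is a convex combination of the $F_i$. Let $p^\tau(\theta)$ be its minimizer in $p$, let $V^\tau(\theta)$ be the minimum value, and let $J^\tau$ be the Jacobian of $p^\tau$. The function $V=V^0$ does not depend on $S$.

Implicit differentiation gives $J^\tau=-(F^\tau_{pp})^{-1}F^\tau_{p\theta}$. Thus $\|J^\tau\|\le\kappa$ and

$$\nabla^2V^\tau=F^\tau_{\theta\theta}-(J^\tau)^\top F^\tau_{pp}J^\tau,\qquad\operatorname{tr}\nabla^2V^\tau\le r\ell-\mu\|J^\tau\|_F^2.\tag{1}$$

It also gives $\partial_\tau\nabla V^\tau=R^\tau$, where $R^\tau=\nabla_\theta D+(J^\tau)^\top\nabla_pD$, evaluated at $(\theta,p^\tau)$. Since $\Phi_S=V^1-2D(\theta,p^1)$,

$$\nabla\Phi_S=\nabla V+\int_0^1R^\tau\,d\tau-2R^1.\tag{2}$$

We bound $\nabla D$ by stability, and $J^\tau$ by (1) and the perturbation in Step 1.

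**Lemma B.1.** For fixed $\theta$ and $\tau$,

$$\mathbb E\|\nabla D(\theta,p^\tau)\|^2\le16\delta^2,\qquad V-\frac{\sigma^2}{\mu n}\le\mathbb EV^\tau\le V.$$

*Proof.* Generate $S$ from a random matching $(i_k,j_k)_{k\le m}$, where $m=n/2$, and independent signs $\xi_k$. Condition on the matching. With $G_k=(F_{i_k}-F_{j_k})/2$, we have

$$D=\frac1m\sum_k\xi_kG_k,\qquad\sum_k\|\nabla G_k\|^2\le m\sigma^2\quad\text{everywhere}.$$

Thus $\|\nabla D\|\le\sigma$ everywhere, and $\mathbb E\|\nabla D\|^2\le\sigma^2/m$ at any fixed point. The second claim follows by taking expectations in

$$F^\tau(\theta,p^0)-\|\nabla_pD(\theta,p^0)\|^2/(2\mu)\le V^\tau(\theta)\le F^\tau(\theta,p^0).$$

For the first claim, let $g_k=\nabla G_k(\theta,p^\tau)$. Decompose any function of the signs as $g=\mathbb E_jg+\xi_j\partial_jg$, where neither coefficient depends on $\xi_j$. By strong convexity, flipping $\xi_j$ moves $p^\tau$ by at most $2\|g_j\|/(\mu m)$. Hence $\|\partial_jg_k\|\le\kappa\|g_j\|/m$.

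Put $\bar g_k=\mathbb E_kg_k$. Then $m\nabla D=\sum_k\xi_k\bar g_k+\sum_k\partial_kg_k$. The second sum has norm at most $\kappa\sigma$. For the first,

$$\begin{aligned}\mathbb E\Big\|\sum_k\xi_k\bar g_k\Big\|^2&=\sum_k\mathbb E\|\bar g_k\|^2+\sum_{j\ne k}\mathbb E\langle\partial_j\bar g_k,\partial_k\bar g_j\rangle\\&\le m\sigma^2+\sum_{j,k}\mathbb E\|\partial_jg_k\|^2\le(m+\kappa^2)\sigma^2.\end{aligned}$$

So the $L^2$ norm of $\nabla D$ is at most $\sigma\min\{1,m^{-1/2}+2\kappa/m\}\le4\delta$. ∎

**Lemma B.2.** Let $U$ be $C^2$ with bounded Hessian, $\nabla^2U\preceq\ell I$ and $\operatorname{tr}_+\nabla^2U\le r\ell$.

(a) If $y=\theta+\sqrt sZ$ as in Step 1, then $\mathbb EU(y)-U(\theta)=\frac t2\mathbb E\operatorname{tr}\nabla^2U(y)\le tr\ell/2$.

(b) For fixed $y,g$ and $\hat g=\frac1b\sum_j\langle g,z_j\rangle z_j$,

$$\mathbb EU\Big(y-\frac{\hat g}{4\ell}\Big)\le U(y)+\frac{\|g-\nabla U(y)\|^2-\|\nabla U(y)\|^2}{8\ell}.$$

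*Proof.* For an orthogonal projector $\Pi$, the heat equation gives

$$\tfrac{d}{ds}\mathbb EU(x+\sqrt s\Pi Z)=\tfrac12\mathbb E\operatorname{tr}\big(\Pi\nabla^2U(x+\sqrt s\Pi Z)\big)\le r\ell/2.\tag{3}$$

For (a), take $\Pi=I$ and integrate against $e^{-s/t}$.

For (b), assume $g\ne0$ and condition on $a_j=\langle g,z_j\rangle/\|g\|$. Put $X=\frac1b\sum_ja_j^2$. Then $\hat g$ is $Xg$ plus an isotropic Gaussian on $g^\perp$ with coordinate variance $X\|g\|^2/b$. Apply (3) to the Gaussian part and the Hessian bound to $Xg$. With $\zeta=1/(4\ell)$, the conditional expectation is at most

$$U(y)-\zeta X\langle\nabla U(y),g\rangle+\tfrac12\ell\zeta^2(X^2+X)\|g\|^2.$$

Now use $\mathbb EX=1$ and $\mathbb EX^2\le3$. ∎

*Proof of Theorem 4.2.* Normalize $\inf\bar F=0$ and put $u=\epsilon^2/\ell$, so that $\Delta\le Ku$. For a small absolute constant $c$, choose

$$t=\frac u{r\ell},\quad T=\lceil\kappa\ln(12\kappa K)\rceil,\quad B_1=\Big\lceil\frac{4\kappa\sigma^2}{\epsilon^2}\Big\rceil,\quad B_2=\Big\lceil\frac{2\sigma^2}{\epsilon^2}\Big\rceil,\quad\alpha=\frac{c\epsilon}{\tilde\ell d^{3/2}\sqrt K}.$$

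The query count $K(TB_1+2bB_2)$ is as claimed. A sample with a uniform index has gradient variance at most $2\sigma^2$.

We show by induction that

$$\mathbb EV(\theta_k)\le(K+k)u,\qquad\mathbb E\bar F(\theta_k,p_k)\le(K+k+1)u.$$

By Lemma B.2(a), Step 1 raises each expectation by at most $u/2$. In particular $\mathbb E\bar F(y_k,p_k)\le3Ku$, so $\mathbb E\|p_k-p^0(y_k)\|^2\le6Ku/\mu$.

Each SGD step multiplies this mean squared distance by at most $1-1/\kappa$ and adds at most $2\sigma^2/(\ell^2B_1)$. Therefore

$$\mathbb E\|p_{k+1}-p^0(y_k)\|^2\le\epsilon^2/\ell^2,\qquad\mathbb E\bar F(y_k,p_{k+1})\le\mathbb EV(y_k)+u/2.$$

Let $U$ be $V$ or $\bar F(\cdot,p_{k+1})$, and let $g=\nabla_\theta\hat F(y_k,p_{k+1})$. In both cases $\mathbb E\|g-\nabla U(y_k)\|^2\le2\epsilon^2$. Lemma B.2(b) bounds the effect of Step 3 with exact directional derivatives.

Finite differences change that step by $O(\alpha\tilde\ell d^{3/2}/\ell)$ in $L^2$. Since $U\ge0$ and $\nabla^2U\preceq\ell I$, the function $\sqrt U$ is $\sqrt{\ell/2}$-Lipschitz. After the exact step, $\mathbb EU\le3Ku$. By Minkowski's inequality, finite differences therefore add at most $u/4$. We obtain

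$$\mathbb EU(\theta_{k+1})\le\mathbb EU(y_k)-\frac1{8\ell}\mathbb E\|\nabla U(y_k)\|^2+\frac u2,\tag{4}$$

which closes the induction.

Let $A=\frac1K\sum_k\mathbb E[V(\theta_k)-V(y_k)]$, so $A\ge-u/2$. Summing (4) for $U=V$ gives

$$A+\mathbb E\|\nabla V(\hat\theta)\|^2/(8\ell)\le3u/2.$$

Hence $A\le3u/2$ and $\mathbb E\|\nabla V(\hat\theta)\|\le4\epsilon$.

The iterates are independent of $S$, and $\epsilon\ge\epsilon_*$ implies $\sigma^2/(\mu n)\le u$. Apply Lemma B.2(a) to $V^\tau$, and then use (1) and Lemma B.1:

$$\mu\,\mathbb E\|J^\tau(\hat\theta)\|_F^2\le r\ell+\frac2t\Big(A+\frac{\sigma^2}{\mu n}\Big)\le6r\ell.$$

Since also $\|J^\tau\|\le\kappa$, we get $1+\mathbb E\|J^\tau(\hat\theta)\|^2\le7\kappa\min\{r,\kappa\}$. Cauchy–Schwarz and Lemma B.1 give $\mathbb E\|R^\tau(\hat\theta)\|\le4\sqrt7\epsilon_*$. By (2),

$$\mathbb E\|\nabla\Phi_S(\hat\theta)\|\le4\epsilon+12\sqrt7\epsilon_*\le36\epsilon.\qquad∎$$

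## C Proof of Theorem 4.3

Fix an integer $L>2/\gamma$. Constants may depend on $L$, but not on $n$, $\epsilon$ or the dimensions.

### C.1 One link

Fix the following smooth functions:

- a nonincreasing $\phi$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1/4,\infty)$;
- an even $\Gamma\ge0$, zero exactly on $[-1,1]$ and nondecreasing on $[0,\infty)$, with $\Gamma'\ge1$ on $[2,\infty)$.

For $x\in\mathbb R^D$ and an orthonormal frame $U\in\mathbb R^{D\times3}$, write $U^\top x=(y,z)\in\mathbb R^2\times\mathbb R$. Let $x_\perp$ be the component orthogonal to the frame. Put $\chi=\phi(\|x\|-5)$ and

$$b=\chi\Big[(4-z)\Gamma(\|y\|)-\int_0^z\Gamma\Big],\qquad\eta=1-\chi\,\phi(3-z),\qquad h=\chi\,\phi(z-2).$$

These functions and $hy$ are bounded, together with two derivatives, uniformly in $D$. Also $\eta=1$ on the support of $h$.

Let $R$ be a smooth, nondecreasing function of $\|x\|$ that vanishes for $\|x\|\le4$ and has constant slope $C_0\ge1+\sup\|\nabla b\|$ for $\|x\|\ge5$. We call the link:

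- **waiting** if $\|x\|\le5$ and $z\le2$, where $h=\eta=1$ and $\nabla h=\nabla\eta=0$;
- **finished** if $\|x\|\le5$ and $z\ge3$, where $\eta=0$;
- **hit** if $\|x\|\le6$ and $\|U^\top x\|\ge1$.

A finished link is hit. Near a point where the link is not hit, $(b,\eta,h)=(0,1,\chi)$, which does not depend on $U$.

**Lemma C.1.** If the link is neither waiting nor finished, then $\|\nabla(R+b)\|\ge c_1$ for an absolute $c_1>0$. If it is waiting and $e\in\mathbb R^2$ satisfies $0<e_0\le\|e\|\le1$, then $\|\nabla(R+b+\langle e,y\rangle)\|\ge c(e_0)>0$.

*Proof.* For $\|x\|\ge5$ we have $\|\nabla(R+b)\|\ge1$. Now consider a critical point of $R+b+\langle e,y\rangle$ with $\|x\|\le5$, $z\le3$ and $\|e\|\le1$. Write $\nabla R=\alpha x$ with $\alpha\ge0$. Then

$$\alpha x_\perp=0,\qquad\alpha z=\Gamma(\|y\|)+\Gamma(z),\qquad\alpha\|y\|+(4-z)\Gamma'(\|y\|)=\|e\|.$$

If $\alpha>0$, then $\|x\|>4$, $x_\perp=0$ and $0\le z\le3$. So $\|y\|>2$, which contradicts the third equation. Hence $\alpha=0$, which forces $\|y\|,|z|\le1$ and $e=0$.

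The gradient norm is a continuous function of $(y,z,\|x_\perp\|,e)$ that does not depend on $D$. Both claims follow by compactness. ∎

### C.2 A long chain in few dimensions

Let $m$ be even, and let $\beta\le1/25$ be a small constant. Put $W_l=(m/\beta)^{(L-l)/2}$ for $l\in[L]$. The variable $x$ now consists of blocks $x_{l,k}\in\mathbb R^D$ for $l\in[L]$ and $k\in[m]$.

Consider the $m$-ary tree of depth $L$. Each nonroot node $\nu=(k_1,\dots,k_l)$ has an independent uniformly random frame. This frame defines a link $b_\nu,\eta_\nu,h_\nu,y_\nu$, evaluated at $x_{l,k_l}/W_l$. Many nodes thus share one block.

Define selectors and completion indicators by

$$s_\varnothing=1,\qquad s_{\nu k}=s_\nu\,h_{\nu k}\,\phi\Big(\sum_{j<k}\eta_{\nu j}\Big),\qquad t_\nu=\phi\Big(\frac1m\sum_k\eta_{\nu k}\Big),$$

with $t_\nu=1$ for leaves. Let $P_l=\sum_{|\nu|=l}s_\nu t_\nu y_\nu\in\mathbb R^2$ and $P=P_L$. Set

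$$B=\sum_{l=1}^LW_l^2\sum_{k=1}^m\Big[R(x_{l,k}/W_l)+\sum_{|\nu|=l-1}s_\nu b_{\nu k}\Big]+\beta^2\sum_{l<L}W_l^2(P_l)_1.$$

An internal link receives a linear push once its children are finished. The leaves will receive their push through $P$.

**Lemma C.2.** For a sufficiently small constant $\beta$:

(a) $\nabla^2B$, $P$, $\nabla P$ and $\nabla^2P$ are bounded by a constant. Also $B(0)=0$, $P(0)=0$ and $B\ge-Cm^L$.

(b) If some depth-one node is unfinished and $\beta^2/10\le\|e\|\le2\beta^2$, then $\|\nabla(B+\langle e,P\rangle)\|\ge c_2$ for a constant $c_2>0$.

*Proof.* (a) For $j<k$, we have $\eta_{\nu j}=1$ on the support of $s_{\nu j}$ and $\eta_{\nu j}\le1/4$ on the support of $s_{\nu k}$. Thus selectors of equal depth have disjoint supports, and it suffices to bound one term per depth.

Since $\eta\ge0$ has bounded Hessian, $\|\nabla\eta\|^2\le C\eta$. In normalized coordinates, the sum $\sum_{j<k}\eta_{\nu j}$ therefore has bounded gradient wherever it is at most $1/4$. Its Hessian is block diagonal and bounded. It follows that $\|\nabla^is_\nu\|\le CW_l^{-i}$ for $|\nu|=l\ge1$ and $i\le2$.

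The same bounds hold for $s_\nu y_\nu$. They hold for $t_\nu$ because $mW_{l+1}^2=\beta W_l^2$. Finally, $W_l^2\sum_kb_{\nu k}$ has $i$th derivative of size $O((\sqrt mW_l)^{2-i})$, and $\sqrt mW_l\le W_{l-1}$ for $l\ge2$. The product rule gives the derivative bounds. Also $B\ge-CmW_1^2$, and the values at $0$ are immediate.

(b) Starting at the root, maintain a node $\nu$ with $s_\nu=1$ and an unfinished child. Let $\nu k$ be its first unfinished child, at depth $l$. Differentiate $W_l^{-2}(B+\langle e,P\rangle)$ in the normalized block $x_{l,k}/W_l$.

Other nodes using this block contribute nothing, since their parents' selectors vanish nearby. The derivative is $\nabla(R+b_{\nu k})$ plus three kinds of terms:

- $O(\beta^2)$ from $P_l$;
- $O(mW_{l+1}^2/W_l^2)=O(\beta)$ from deeper levels, if there are any;
- $O(\beta^2W_{l-1}^2/(mW_l^2))=O(\beta)$ from $t_\nu$, if $l\ge2$.

These implied constants do not depend on $\beta$. If $\nu k$ is not waiting, Lemma C.1 gives norm at least $c_1/2$ for small $\beta$.

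If $\nu k$ is waiting, then $s_{\nu k}=1$. If it has an unfinished child, descend to $\nu k$. Otherwise $t_{\nu k}=1$. Since $\nabla h_{\nu k}=\nabla\eta_{\nu k}=0$, the derivative then equals $\nabla(R+b_{\nu k}+\langle e',y_{\nu k}\rangle)$, where $e'$ is $e$ or $(\beta^2,0)$. Lemma C.1 again gives a constant lower bound.

Returning to the original coordinates multiplies either bound by $W_l\ge1$. ∎

### C.3 The losses

Put $w=4\epsilon/c_2$. The backbone is $\theta=(x,a)$ with $a\in\mathbb R^n$, and the adapter is a scalar $q$. With $\bar a=\frac1n\sum_ia_i$, define

$$F_i=w^2B(x/w)+\frac{\|a\|^2}{2n}-\frac{a_i-\bar a}2+q^2+\beta\sin a_i\sin q+M,$$

$$M=\beta w^3\big\langle(\cos(q/w),\sin(q/w)),\,P(x/w)\big\rangle.$$

By Lemma C.2(a), $\|\nabla^jM\|=O(w^{3-j})$ for $j\le2$, and $\|\nabla^2\partial_qM\|=O(1)$. So $\ell$ and $\rho$ are bounded, and $\partial_q^2F_i\in[3/2,5/2]$ for small $\epsilon$. The part depending on $i$ has gradient norm at most $1$, so $\sigma=1$ is valid.

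Start at the origin. Since $\|a\|^2/(2n)+q^2\ge\beta|q|\|a\|/\sqrt n$, the initial gap is $O(w^2m^L)$. Choose $m=\Theta(\epsilon^{-2/L})$ so that this gap is at most $1$.

We will take $D=O(\log(1/\epsilon))$. The $a$-block contributes $O(1)$ to $\operatorname{tr}_+$. The effective rank is therefore $O(mD)\le\epsilon^{-\gamma}$ for small $\epsilon$.

**Lemma C.3.** Let $\epsilon$ be small and $\epsilon\sqrt n\le\beta$. If some depth-one node is unfinished at $x/w$, then $\|\nabla\Phi_S(x,a)\|>2\epsilon$ for every $S$ and $a$.

*Proof.* Suppose that $\|\nabla\Phi_S\|\le2\epsilon$. The lower-level equation gives $|q|\le1$ at its solution. At that solution,

$$\partial_qF_{S^c}=\beta G\cos q,\qquad G=\frac2n\Big(\sum_{i\notin S}\sin a_i-\sum_{i\in S}\sin a_i\Big).$$

Let $a_i^*=-1/2$ on $S$ and $a_i^*=1/2$ off $S$. Since $|\partial q/\partial a_i|\le4\beta/(3n)$, the chain rule gives

$$\big|\partial_{a_i}\Phi_S-(a_i-a_i^*)/n\big|\le3\beta/n.$$

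Hence $\|a-a^*\|\le2\epsilon n+3\beta\sqrt n\le5\beta\sqrt n$. In other words, the backbone has memorized most of the split. Consequently

$$2\ge G\ge2\sin(1/2)-10\beta\ge1/2.$$

Implicit differentiation in $x$ now gives

$$\nabla_x\Phi_S=w\,\big(\nabla B+e_1\nabla P^{(1)}+e_2\nabla P^{(2)}\big)(x/w)+O(w^2),$$

where $P^{(1)},P^{(2)}$ are the components of $P$ and

$$e=\frac{\beta^2G\cos q}{\partial_q^2F_S}\,\big(\sin(q/w),-\cos(q/w)\big).$$

Whatever the phase $q/w$, we have $\beta^2/10\le\|e\|\le2\beta^2$. Lemma C.2(b) gives $\|\nabla_x\Phi_S\|\ge4\epsilon-O(\epsilon^2)$, a contradiction. ∎

### C.4 Counting queries

The oracle replaces $M$ by $(\xi/\varpi)M$, where $\xi\sim\mathrm{Bernoulli}(\varpi)$ and $\varpi=Cw^4\ge\sup\|\nabla M\|^2$. It is unbiased and has variance at most $1$. Call a round *successful* if $\xi=1$.

Call a leaf *essential* if all its entries are at most $m/2$. There are $T=(m/2)^L=\Theta(\epsilon^{-2})$ essential leaves. Let $\tau(\nu)$ count the essential leaves that lie in the subtree of $\nu$ or precede $\nu$ lexicographically.

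Simulate the algorithm as follows. After $s$ successes, compute answers with $(b_\nu,\eta_\nu,h_\nu)$ replaced by $(0,1,\chi)$ whenever $\tau(\nu)>s$. The frame of such a node can then enter only through $s_\nu t_\nu y_\nu$. This term vanishes in two cases.

- If $\nu$ is internal, its last $m/2$ children also have $\tau>s$. Thus $t_\nu\equiv0$.
- If $\nu$ is a leaf with $\tau(\nu)\ge s+2$, the $(s+1)$st essential leaf precedes it. At the first position where they differ, the path to $\nu$ has an earlier sibling with $\tau>s$. Thus $s_\nu\equiv0$.

So the simulated $B$ uses only frames with $\tau\le s$, and the simulated $P$ uses only frames with $\tau\le s+1$. The latter is seen only in successful rounds.

Condition on $S$, the oracle coins and the algorithm's seed. A point chosen after $s$ successes is then independent of every frame with $\tau>s$. The spherical cap bound states that $\Pr(|\langle u,v\rangle|\ge t)\le2e^{-Dt^2/2}$ for a uniform unit vector $u$ and a fixed unit vector $v$. Hence the point hits any given such node with probability at most $6e^{-D/216}$.

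Let the algorithm make $N\le T/(4\varpi)=\Theta(\epsilon^{-6})$ queries. Take a union bound over the nodes, the queries and the output. For a suitable $D=O(\log(1/\epsilon))$, no such hit occurs with probability at least $3/4$. In that event the simulated and true runs agree.

By Markov's inequality, fewer than $T$ rounds succeed with probability at least $3/4$. When both events hold, the last depth-one node, which has $\tau=T$, is unfinished at the output. Lemma C.3 then gives $\|\nabla\Phi_S(\hat\theta)\|>2\epsilon$ with probability at least $1/2$. ∎

## D Proof of Theorem 4.4

Put $\Lambda=\kappa/20$ and $d=\lfloor\min\{r,\Lambda\}\rfloor$, so that $\epsilon_*=\Theta(\delta\sqrt{d\Lambda})$. We make the two levels disagree by order $\delta$ in one adapter coordinate $q$. We then give $q$ sensitivity of order $\sqrt{d\Lambda}$ on a hidden, constant fraction of the backbone space.

### D.1 Disagreement between the levels

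**Lemma D.1.** There are smooth, 2-strongly convex losses $P_i(q,a)$ with Hessian norm at most $2+2\Lambda$, third derivatives $O(n\kappa)$ and gradient variance at most $1$, with the following property. For each $S$ there are $q_S\in\mathbb Z/n$, $a_S$ and $\gamma_S$ such that, whenever $|q-q_S|\le1/(16n)$,

$$\nabla P_S(q,a_S)=(2(q-q_S),0),\qquad\partial_q(P_{S^c}-P_S)(q,a_S)=\gamma_S.$$

Moreover, $\mathbb E|\gamma_S|\ge c\delta$.

*Proof.* If $n\ge\kappa^2$, omit $a$ and set $P_i=q^2-\mathbf 1[i\le n/2]\,q$. With $Z=|S\cap[n/2]|$, we have $q_S=Z/n$ and $\gamma_S=(4Z-n)/n$. By Stirling's formula, each value of $Z$ has probability $O(n^{-1/2})$. Hence $\mathbb E|\gamma_S|\ge cn^{-1/2}\ge c\delta/2$.

If $n<\kappa^2$, put $\gamma_0=\min\{1/4,\Lambda/(32n)\}\ge c\delta$. Choose a smooth convex $H$ that vanishes on $(-\infty,-1/(8n)]$, has slope $\gamma_0$ on $[-1/(16n),\infty)$, and satisfies $H''\le\Lambda$ and $|H'''|=O(n\Lambda)$. For $a\in\mathbb R^n$, set

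$$P_i=q^2+\|a\|^2-a_i/4+H(q-a_i).$$

Take $q_S=0$ and $a_S=\mathbf 1_S/(4n)$. In the stated range of $q$, the last term vanishes locally for $i\in S$ and has slope $\gamma_0$ for $i\notin S$. Thus $\gamma_S=\gamma_0$.

In both cases, the part depending on $i$ has gradient norm at most $1$. ∎

### D.2 Hidden sensitivity

Fix smooth 1-periodic functions $\psi$ and $\eta$ such that:

- $\psi''=-1$ on $[0,1/2]$, and $-1\le\psi''\le2$ everywhere;
- $0\le\eta\le1$, with $\eta=0$ on $[1/2,1]$ and $\eta'=1$ on $[1/8,3/8]$.

Put $\Psi(x)=\exp(-\sum_{j\le d}\eta(x_j))$. Since $(\eta')^2\le C\eta$, the first three derivatives of $\Psi$ are bounded uniformly in $d$.

For a large constant $C_1$, choose $w\in[C_1d/\rho,2C_1d/\rho]$ such that $1/(2\pi nw)$ is an integer. Draw $\omega$ uniformly from $[0,1]^d$. With $\theta,u\in\mathbb R^d$, adapter $(u,q,a)$ and $x=u/w+\omega$, define

$$F_i=\|\sqrt d\,u-\sqrt\Lambda\,\theta\|^2+P_i(q,a)+M,$$

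$$M=w^2\Big[(2d-2)\sum_j\psi(x_j)+c_0\sin(q/w)\Psi(x)\Big].$$

Choose $c_0\le1/2$ so small that $c_0\|\eta'\|_\infty\le1/8$ and the last term of $M$ has Hessian norm at most $1/2$. Then

$$\nabla^2_{pp}F_i\succeq\tfrac32I,\qquad\|\nabla^2F_i\|\le10\Lambda+3,\qquad\operatorname{tr}_+\nabla^2_{\theta\theta}F_i=2d\Lambda\le r\kappa.$$

Also $|M|\le Cd^2w^2$, $\|\nabla M\|\le Cd^{3/2}w$ and $\|\nabla^3M\|\le Cd/w\le\rho/2$.

Start at $\theta=u=0$, with $(q,a)$ minimizing the average of the $P_i$. The initial gap is at most $2\sup|M|\le\Delta/2$. By the lower bound on $\rho$, the instance is $\rho$-regular and satisfies Assumption 4.1.

**Lemma D.2.** For every $\theta$ and $S$,

$$\mathbb E_\omega\|\nabla\Phi_S(\theta)\|\ge c\sqrt{d\Lambda}\,|\gamma_S|-Cd\sqrt\Lambda\,w.$$

*Proof.* Minimize the strongly convex function obtained by replacing $P_S$ with $(q-q_S)^2$. Put $y=(q-q_S)/w$ and $T(s)=2ds+(2d-2)\psi'(s)$. Since $q_S/w\in2\pi\mathbb Z$, the minimizer satisfies

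$$2y+c_0\cos y\,\Psi(x)=0,\qquad T(x_j)+c_0\sin y\,\partial_j\Psi(x)=t_j,\tag{5}$$

where $t_j=2d\omega_j+2\sqrt{d\Lambda}\,\theta_j/w$. In particular, $|y|\le c_0/2$ and $|q-q_S|\le1/(16n)$. By Lemma D.1, this point together with $a_S$ is the true lower-level solution.

We have $T'\ge2$, with equality on $[0,1/2]$, and $T(s+1)=T(s)+2d$. So the numbers $T^{-1}(t_j)$ modulo $1$ are independent, with density $1/d$ on $[0,1/2]$. Consider the event that one of them, say the $j$th, lies in $[3/16,5/16]$ and all the others lie in $(1/2,1)$. Its probability is

$$d\cdot\frac1{8d}\Big(1-\frac1{2d}\Big)^{d-1}\ge\frac1{16}.$$

On this event, $x_k=T^{-1}(t_k)$ for $k\ne j$. Indeed, this value solves the $k$th equation of (5), whose left side is strictly increasing in $x_k$. Also $|x_j-T^{-1}(t_j)|\le1/16$, so $\eta'(x_j)=1$.

The lower-level Hessian then has a separate $2\times2$ block in $(u_j,q)$. Its diagonal entries lie in $[3/2,5/2]$. Its off-diagonal entry has magnitude $c_0\cos y\,\Psi(x)\ge c_0/6$. The mixed derivative in $(u_j,\theta_j)$ is $-2\sqrt{d\Lambda}$. Inverting the block gives $|\partial q/\partial\theta_j|\ge c\sqrt{d\Lambda}$.

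Finally, at the lower-level solution,

$$\nabla\Phi_S=\nabla_\theta F_S+\gamma_S\nabla_\theta q,\qquad\nabla_\theta F_S=\sqrt{\Lambda/d}\,\nabla_uM.$$

The lemma follows. ∎

### D.3 Hiding the phase

Run the algorithm on the instance with $M$ deleted. This run does not depend on $\omega$. Suppose there is an event $E$, also independent of $\omega$, on which it agrees with the true run, and suppose $\Pr(E\mid S)\ge1/2$. Lemmas D.1 and D.2 then give

$$\mathbb E\|\nabla\Phi_S(\hat\theta)\|\ge c\delta\sqrt{d\Lambda}-Cd\sqrt\Lambda\,w\ge c'\epsilon_*.$$

It remains to construct $E$.

*Proof of (a).* Mask $M$ as in Appendix C.4, with $\varpi=Cd^3w^2=O(d^5/\rho^2)$. Let $E$ be the event that no round succeeds. It has probability at least $1/2$ when $N\le1/(2\varpi)$. ∎

*Proof of (b).* We use a random bisection construction in the style of [19]. Add an adapter coordinate $v$, started at $0$. Fix a smooth bump $\chi$ with values in $[0,1]$, equal to $1$ on $[-1/2,1/2]$ and supported in $(-1,1)$.

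Let $v_0=0$, $s_0=\min\{1,\sqrt\Delta\}/2$ and $A_0(v)=3v^2/2$. For a small constant $c_3$ and independent fair signs, define

$$v_{k+1}=v_k\pm c_3s_k,\qquad s_{k+1}=c_3s_k/2,\qquad I_k=[v_k-s_k,v_k+s_k],$$

$$A_{k+1}(v)=A_k(v)-3(v_{k+1}-v_k)(v-v_k)\,\chi\big((v-v_k)/s_k\big).$$

The two choices of $I_{k+1}$ are disjoint and lie in the middle half of $I_k$. By induction, $A_k'(v)=3(v-v_k)$ on $I_k$. The second derivatives of the corrections have disjoint supports and size at most $1$. Thus $2\le A_k''\le4$.

For $N$ queries, put $K=4N$. Add $A_K(v)$ to every loss, and multiply $M$ by $\chi((v-v_K)/s_K)$.

If $N\le c\log\rho$, then $s_K\ge s_0\rho^{-1/2}$. By the bounds on $M$ and the lower bound on $\rho$, derivatives of the cutoff contribute at most $1/2$ to the Hessian. Together with $A_K$, they contribute at most $\rho/4$ to the third derivative. The initial gap grows by at most $2s_0^2\le\Delta/2$. So all assumptions still hold. The lower-level solution has $v=v_K$, where the cutoff is locally $1$, and Lemma D.2 is unchanged.

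Let $E$ be the event that no query has $v\in I_K$ in the run without $M$. On $E$ the two runs agree.

An answer at $v\notin I_k$ depends only on the first $k$ signs. For each query, reveal signs until $v$ leaves the current interval or all $K$ signs are known. Each new sign ends this process with conditional probability at least $1/2$. Thus $N$ queries reveal at most $2N$ signs in expectation. Entering $I_K$ requires all $4N$ signs, so Markov's inequality gives $\Pr(E\mid S)\ge1/2$. ∎
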